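# Resource allocation with quasiconcave service levels via pass/fail simulation: The minimax budget is cubic in the dimension, up to logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Service systems are often planned by minimizing the probability of missing one service goal, subject to limits on the probabilities of missing others. We study how many independent simulation replications this requires when there are $d$ continuous resources and a replication reports only which goals were met. The service levels are assumed to be quasiconcave and Lipschitz. We also assume that a neighborhood of one generously resourced allocation, possibly over budget, can be simulated. Let $\alpha$ bound the optimal and the permitted failure probabilities, and let $\varepsilon\le\alpha$ be the tolerance. We give an ellipsoid algorithm with randomized quadratic cuts that uses $d^3\alpha/\varepsilon^2$ replications, up to logarithmic factors. For large $d$ and $\alpha\le1/4$, we prove that every policy needs a constant multiple of $d^3\alpha/\varepsilon^2$ replications in the worst case. This holds even for one monotone service level with Lipschitz constant $d^4$ and a linear budget constraint. If only allocations within budget may be simulated, the worst-case requirement is exponential in $d$.

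**KEY WORDS**

chance constraints, expected opportunity cost, quasiconcavity, resource allocation, simulation optimization

## 1 | INTRODUCTION

Hospitals and call centers commonly state their commitments as probabilities, such as the chance that a day's waiting time stays below a limit. These probabilities depend on how capacity is spread over staff types and shifts. They rarely have closed forms, so each plan must be evaluated by simulation.

Chen et al. (2023) formulated this task as the minimization of one failure probability under limits on several others. They developed a Bayesian optimal computing budget allocation (OCBA) method for the expected opportunity cost (EOC). Their method begins by simulating every candidate. In their emergency department study, a space with 18 staffing variables was therefore reduced to 73 plans, partly by discarding all plans over budget. They left open the treatment of spaces too large to enumerate, and the use of resource constraints given in mathematical form.

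This paper asks how much simulation the unreduced problem requires. We assume that each service level is quasiconcave, meaning that the allocations meeting any given target form a convex set. This allows S-shaped responses to capacity. For $d$ continuous resources and independent pass/fail replications, we obtain three results.

1. **A sufficient budget.** Suppose the service levels are Lipschitz and a ball of allocations meeting all targets is known. Such a ball is available whenever extra resources never hurt and over-budget plans can be simulated. Then $d^3\alpha/\varepsilon^2$ replications suffice, up to logarithmic factors, to meet failure targets of size at most $\alpha$ within $\varepsilon\le\alpha$ (Theorem 1). The number of constraints and the Lipschitz constant enter only through logarithms.
2. **A matching necessary budget.** For large $d$ and $\alpha\le 1/4$, order $d^3\alpha/\varepsilon^2$ replications are necessary on monotone instances with Lipschitz constant $d^4$ (Theorem 2). On this class, the minimax EOC after sufficiently many replications $T$ is $\sqrt{\alpha d^3/T}$ up to logarithms (Corollary 1).
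3. **The value of over-budget runs.** On the same class, a policy that simulates only affordable plans needs exponentially many replications in the worst case (Proposition 1).

Section 2 reviews related work, and Section 3 states the model. Section 4 develops the algorithm, Section 5 proves the lower bounds, and Section 6 concludes. Two computational lemmas are proved in the Supporting Information at the end.

## 2 | LITERATURE REVIEW

We first discuss work on service systems and then work on the complexity of optimization from noisy values.

Constrained ranking and selection treats a finite list of alternatives (Chen et al., 2023; Hong et al., 2015; Hunter & Pasupathy, 2013). For larger spaces, Atlason et al. (2008) proposed a cutting-plane method for pseudoconcave service levels, and Jin et al. (2026) developed a gradient search for constrained simulation optimization. The closest model to ours is that of Kannan et al. (1995). They gave a polynomial randomized algorithm for minimizing cost over up-monotone convex sets, motivated by a log-concave service probability. Scenario methods (Calafiore & Campi, 2006) use a stronger oracle, in which one sample reveals an entire constraint function. We are not aware of earlier matching bounds in the dimension for pass/fail simulation.

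Much more is known about *convex* functions observed with noise. Ignoring logarithms, Carpentier (2024) uses $d^4/\varepsilon^2$ evaluations on a general convex body. The regret bound of Lattimore and György (2023) corresponds to $d^3/\varepsilon^2$ for unconstrained problems. That of Fokkema et al. (2024) corresponds to between $d^3/\varepsilon^2$ and $d^{3.5}/\varepsilon^2$, depending on the geometry. These analyses use convexity of the function values, which our model lacks. Moreover, smoothing does not preserve quasiconvexity.

We borrow two ideas from this literature. One is to move a sampling distribution toward a hypothetical optimum (Bubeck et al., 2021). The other is to accumulate quadratic estimates from Gaussian samples (Lattimore & György, 2023). The new ingredient is Lemma 1, which obtains a valid and effective quadratic cut from convexity of the level sets alone.

The classical lower bound for noisy convex optimization is $d^2/\varepsilon^2$ (Shamir, 2013). Rajaraman (2026) raised the exponent above two by hiding the objective inside a tube around the graph of an unknown matrix. The versions of that bound known to us have exponent below three. Our instances adopt the tube construction. We combine it with a response that depends only on the ratio of load to capacity, and reach exponent three in the quasiconvex class.

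With exact membership queries, about $d^2$ queries suffice for convex optimization (Lee et al., 2018). Near-quadratic lower bounds for exact function values are due to Kerger (2026) and Zhang et al. (2026). Our results show that pass/fail noise costs a further factor of $d$, beyond the $\alpha/\varepsilon^2$ replications needed to check one plan.

## 3 | PROBLEM DESCRIPTION

### 3.1 | A continuous model with probabilistic measures

Let $D\subset\mathbb R^d$ be a known compact convex set of allocations that can be simulated. Let $\mathcal X\subset D$ be the known closed convex set of affordable allocations. For performance measures $F_h$ and goals $g_h$, write
$$p_h(x)=P\{F_h(x,\omega)>g_h\},\qquad h=0,\dots,H.$$
The problem is
$$(\mathcal P)\qquad \min_{x\in\mathcal X}\ p_0(x)\quad\text{s.t.}\quad p_h(x)\le\alpha_h,\quad h=1,\dots,H.$$
We assume that it has an optimal solution $x^*$, with value $p^*$. A number $\alpha\le1$ with $p^*\le\alpha$ and all $\alpha_h\le\alpha$ is known. Below, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm.

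**Assumption 1.** Each $p_h$ has convex sublevel sets and is $L$-Lipschitz on $D$, for a known $L\ge1$.

**Assumption 2.** A point $x_0$ and a number $R$ are known such that $D$ contains the unit ball around $x_0$ and lies within distance $R$ of $x_0$. On that ball, $p_0\le p^*$ and $p_h\le\alpha_h$ for $h\ge1$.

*Remark 1.* The sublevel sets are convex if $F_h$ is jointly convex and $\omega$ has a log-concave density (Prékopa, 1973). They are also convex if $F_h$ is a positive convex function of $x$ multiplied by any positive random variable.

*Remark 2.* Call an instance *monotone* if $\mathcal X\subset[0,1]^d$, $D=[0,3]^d$, and each $p_h$ is nonincreasing in each resource. Then Assumption 2 holds with $x_0=(2,\dots,2)$ and $R=2\sqrt d$, because every point of the ball dominates $x^*$.

### 3.2 | Policies and opportunity cost

A replication at $x$ returns the indicators of $F_h(x,\omega)>g_h$ for $h=0,\dots,H$, using a fresh $\omega$. The indicators within one replication may be dependent. A policy chooses allocations adaptively, possibly at random, and finally selects $\hat x\in\mathcal X$.

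We call $\hat x$ an *$\varepsilon$-solution* if $p_0(\hat x)\le p^*+\varepsilon$ and $p_h(\hat x)\le\alpha_h+\varepsilon$ for all $h\ge1$. With the loss of Chen et al. (2023) and weights $\varpi_h>0$, define
$$\mathrm{EOC}=E\Big[(p_0(\hat x)-p^*)^++\sum_{h=1}^H\varpi_h\,(p_h(\hat x)-\alpha_h)^+\Big].$$
Throughout, $C$ and $c$ denote positive absolute constants.

## 4 | SOLUTION METHODOLOGY

Fix $0<\varepsilon\le\alpha$ and $0<\delta<1$. Put
$$\lambda=\log\frac{2dLR(H+1)}{\varepsilon\delta},\quad \varepsilon_1=\frac\varepsilon6,\quad \eta=\frac{\varepsilon_1}{4LR},\quad \Lambda=\log\frac{6R^2\sqrt d}{\eta},\quad \gamma=\frac1{20\Lambda},$$
$$b=\sqrt{C_0\lambda},\quad \nu=e^{-b^2/2},\quad B=2b\sqrt d,\quad \kappa=\frac{\gamma^2}{3000\,b^8d^3},\quad m=\Big\lceil\frac{3\alpha b^2}{\varepsilon_1^2}\Big\rceil,\quad N=\Big\lceil\frac{2\Lambda}{\kappa\gamma}\Big\rceil .$$
Let $n_c=2+\lceil\log_2(\alpha/\varepsilon_1+2)\rceil$. Both $\Lambda$ and $n_c$ are at most $C\lambda$. A large enough absolute constant $C_0$ therefore gives $b\ge1$ and
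$$32\,b\,d^{3/2}\sqrt\nu\le\gamma/4,\qquad n_cN(H+12d)\nu\le\delta. \tag{1}$$

We first solve a feasibility problem with levels $\beta_0,\dots,\beta_H\in[0,\alpha+\varepsilon_1]$. Let $\hat p_h(x)$ be the failure frequency in $m$ replications. Bernstein's inequality and stochastic monotonicity of the binomial law give the following fact.

> **(B)** For any threshold $\beta\le\alpha+4\varepsilon_1$, we have $P\{\hat p_h>\beta\}\le\nu$ if $p_h\le\beta-\varepsilon_1$, and $P\{\hat p_h\le\beta\}\le\nu$ if $p_h\ge\beta+\varepsilon_1$.

### 4.1 | Quadratic cuts from pass/fail outputs

The algorithm maintains an ellipsoid $\{\mu+Au:|u|\le1\}$. Let $\mathcal X_\eta$ be the set of points within distance $\eta$ of $\mathcal X$. In this subsection, suppose that
$$\mu\in\mathcal X_\eta,\qquad \|A\|\le6R\sqrt d. \tag{2}$$
The *candidate* is $\tilde x=(1-\eta)\mu+\eta x_0$. It equals $(1-\eta)x+\eta x'$ for some $x\in\mathcal X$ and some $x'$ in the unit ball around $x_0$. Hence $\tilde x\in D$, and its distance to $\mathcal X$ is at most $2\eta R$.

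A *probe* is a random point near the segment from $x_0$ to $\mu$. Draw $(\xi_0,\xi)\sim N(0,I_{d+1})$. Independently, draw $\log s$ uniformly from $[\log s_0,\log s_1]$, where $s_1=(1-\eta)/\eta$ and $s_0=s_1e^{-\Lambda}\le1/(6R)$. Set
$$X=\frac{x_0+(s/B)\{(B+\xi_0)\mu+A\xi/\sqrt d\}}{1+(s/B)(B+\xi_0)}. \tag{3}$$

For a given index $h$, define the *vote* $V$ as follows. If $\max_{0\le j\le d}|\xi_j|>b$, set $V=0$. Otherwise the denominator in (3) is positive. In that case set $V=1$ if $X\notin D$ or $\hat p_h(X)>\beta_h+\varepsilon_1$, and $V=0$ if not.

For $u\in\mathbb R^d$, define
$$w(u)=\xi_0+\sqrt d\,\xi\cdot u,\qquad \sigma(u)^2=1+d|u|^2,\qquad q(u)=w(u)^2-\sigma(u)^2+Bw(u).$$
The average of the quadratic $q$ over the unit sphere is
$$S=\xi_0^2+B\xi_0-1+|\xi|^2-d.$$

For the analysis, let $f(x)=\max\{\nu,\,P(\hat p_h(x)>\beta_h+\varepsilon_1)\}$ on $D$, and let $f=1$ elsewhere. On $D$ it is a nondecreasing function of $p_h$, so $f$ is quasiconvex. Let $F=f(X)$ if the denominator in (3) is positive, and $F=1$ otherwise.

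**Lemma 1.** *Suppose that (2) holds and that $p_h\le\beta_h$ on the unit ball around $x_0$.*

*(i) If $|u|^2\le2$, $\mu+Au\in D$, and $p_h(\mu+Au)\le\beta_h$, then $E[Fq(u)]\le4d\nu$.*

*(ii) If $p_h(\tilde x)>\beta_h+2\varepsilon_1$, then $E[FS]\ge(1/2-6d\nu)/\Lambda$.*

*Proof.* (i) Let $x=\mu+Au$. By (B), $f(x)=\nu$, which is the minimum of $f$. Shift $(\xi_0,\xi)$ by $t(1,\sqrt d\,u)$ with $t\ge0$. This adds $(st/B)x$ to the numerator of (3) and $st/B$ to the denominator. If the denominator was positive, $X$ moves along the segment toward $x$, so $F$ does not increase. If it was not positive, $F$ already had its maximal value.

Condition on $s$ and on the component of $(\xi_0,\xi)$ orthogonal to $(1,\sqrt d\,u)$. Then $F$ is a nonincreasing $[0,1]$-valued function of the standard normal variable $Z=w/\sigma$. It is thus almost surely a mixture of indicators $1\{Z<t\}$ with $t\in[-\infty,\infty]$.

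We have $q=\sigma^2(Z^2-1+b'Z)$, where $\sigma^2\le3d$ and $b'=B/\sigma\ge b$. With $\phi$ the standard normal density,
$$E[1\{Z<t\}(Z^2-1+b'Z)]=-(t+b')\phi(t)\le\phi(b')\sup_{y\ge0}ye^{-b'y}\le\nu .$$
This proves (i).

(ii) Let $\Phi(s)=E[F\mid s]$. The variable $F$ is a fixed bounded function of the Gaussian vector $s(B+\xi_0,\xi)$. Differentiating the density of that vector gives $s\Phi'(s)=E[FS\mid s]$. Therefore
$$E[FS]=\{\Phi(s_1)-\Phi(s_0)\}/\Lambda .$$

At $s=s_1$, consider the values of $(\xi_0,\xi)$ for which the denominator is positive, $X\in D$, and $p_h(X)\le\beta_h+2\varepsilon_1$. They form a convex set, since this set is the preimage of a convex cone under an affine map. The set excludes the origin, where $X=\tilde x$. It is therefore disjoint from its reflection and has probability at most $1/2$. Outside it, $F\ge1-\nu$ by (B). Thus $\Phi(s_1)\ge(1-\nu)/2$.

At $s=s_0$, suppose that all $|\xi_j|\le b$. Then (2) gives
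$$|X-x_0|\le s_0\Big\{\tfrac32|\mu-x_0|+\frac{|A\xi|}{B\sqrt d}\Big\}\le6Rs_0\le1,$$
so $F=\nu$. Hence $\Phi(s_0)\le\nu+2(d+1)\nu$, and (ii) follows. ∎

Thus, when the candidate violates a target, the quadratic $E[Fq(u)]$ is essentially nonpositive at the feasible points of the ellipsoid. Its average over the boundary is positive, of order $1/\Lambda$. The algorithm adds a small multiple of a one-probe estimate of this quadratic to the inequality that defines the ellipsoid.

### 4.2 | Ellipsoid updates

Let $Q(u)=u^\top Mu+l\cdot u+l_0$, with $M$ positive definite and $\varrho=1-\min Q>0$. To *cut with $Q$* means to replace the ellipsoid by $\{\mu+Au:Q(u)\le1\}$. Explicitly,
$$\mu'=\mu-\tfrac12AM^{-1}l,\qquad A'=\sqrt\varrho\,AM^{-1/2}.$$
Define the *excess* of a point $\mu+Au$ as $\zeta=|u|^2-1$. Let $\Delta$ be the change in $\log|\det A|$. Completing the square shows that the new excess $\zeta'$ and $\Delta$ satisfy
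$$\zeta'=\{Q(u)-1\}/\varrho,\qquad 2\Delta=d\log\varrho-\log\det M. \tag{4}$$

We use three cuts, the first two of which need no simulation. Let $\Pi$ denote projection onto $\mathcal X$.

- **Budget cut**, used when $\mu\notin\mathcal X_\eta$. Take $Q=|u|^2+(a\cdot u)(2+a\cdot u)/(4d)$, where $a$ is the unit vector along $A^\top(\mu-\Pi\mu)$.
- **Axis cut**, used when $\mu\in\mathcal X_\eta$ and $\|A\|>6R\sqrt d$. Take $Q=|u|^2+(a\cdot u)^2-1/(4d)$, where $a$ is a top right singular vector of $A$.
- **Probe cut.** Take $Q=|u|^2+\kappa\{Vq(u)-\gamma\}$.

**Lemma 2.** *Let $\bar\zeta=\gamma/(40b^2\sqrt d)$.*

*(i) Budget and axis cuts have $\Delta\le-1/(16d)$. They do not increase $\zeta^+$ at any point of $\mathcal X_\eta\cap D$ with $\zeta\le1$.*

*(ii) The probe cut is well defined. It satisfies $|VS|\le4b^2d$ and $2\Delta\le\kappa d(2\gamma-VS)$.*

*(iii) Suppose a point has $\zeta\le\bar\zeta$ and $|w(u)|\le b\,\sigma(u)$. Then $|q(u)|\le8b^2d$, and the probe cut gives*
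$$(\zeta')^+\le\big(\zeta^++\kappa\{Vq(u)-3\gamma/4\}\big)^+ .$$

*Proof.* See Supporting Information EC.1. ∎

### 4.3 | Iterative algorithm and convergence analysis

**ALGORITHM 1** Feasibility search for the levels $\beta_0,\dots,\beta_H$

0. **Initialize:** Set $\mu=x_0$, $A=2RI$, and $n=0$.
1. **Restrict:** If $|\det A|<(2R)^de^{-\Lambda d}$ or $n=N$, report failure. Otherwise, if (2) fails, apply the budget or axis cut and repeat this step.
2. **Test:** Run $m$ replications at $\tilde x$. If $\hat p_h(\tilde x)\le\beta_h+3\varepsilon_1$ for all $h$, return $\Pi\tilde x$. Otherwise fix an index $h$ that violates this inequality.
3. **Probe:** Draw $X$ from (3) and obtain the vote $V$ for index $h$.
4. **Update:** Apply the probe cut, increase $n$ by one, and go to Step 1.

**Lemma 3.** *Under Assumptions 1 and 2, let $\beta_h=\alpha_h$ for $h\ge1$. With probability at least $1-N(H+12d)\nu$, both of the following hold.*

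*(a) Any returned point has $p_h\le\beta_h+5\varepsilon_1$ for all $h$.*

*(b) If $\beta_0\ge p^*$, a point is returned.*

*Proof.* Call the test of index $h$ *wrong* if it passes when $p_h(\tilde x)>\beta_h+4\varepsilon_1$, or fails when $p_h(\tilde x)\le\beta_h+2\varepsilon_1$. By (B), the probability that any test is wrong is at most $N(H+1)\nu$. Projection changes $p_h$ by at most $2\eta RL\le\varepsilon_1$. This gives (a).

For (b), suppose $\beta_0\ge p^*$. Let $\iota=\eta/(2R)$, and consider the $2d$ *witnesses*
$$(1-\iota)x^*+\iota(x_0\pm e_i),\qquad i=1,\dots,d.$$
They lie in $\mathcal X_\eta\cap D$ and satisfy $p_h\le\beta_h$ for all $h$, by quasiconvexity. Their convex hull contains a ball of radius $\eta/(2R\sqrt d)$. Initially, their excesses are negative.

*The witnesses stay close to the ellipsoid.* Consider a round in which every witness has excess at most $\bar\zeta$, and condition on the history before the probe. Let $\mathcal G$ be the event that all $|\xi_j|\le b$ and that $|w(u)|\le b\,\sigma(u)$ at every witness. Then $P(\mathcal G^c)\le8d\nu$.

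When all $|\xi_j|\le b$, the mean of $V$ given $(s,\xi_0,\xi)$ is within $\nu$ of $F$. Also, $Eq(u)^2=2\sigma^4+B^2\sigma^2\le(7bd)^2$. Lemma 1(i), the Cauchy–Schwarz inequality, and (1) give
$$E[Vq(u)1_{\mathcal G}]\le4d\nu+7bd\,(\nu+\sqrt{8d\nu})\le\gamma/4 . \tag{5}$$

Fix a witness, and let $I_n=\kappa\{Vq(u)1_{\mathcal G}-3\gamma/4\}$ in round $n$. Set $I_n=-\kappa\gamma$ once the algorithm has stopped or some witness has exceeded $\bar\zeta$. The conditional mean of $I_n$ is at most $-\kappa\gamma/2$, and its range has length at most $16\kappa b^2d$. By Hoeffding's lemma, $\exp(\theta\sum I_n)$ is a supermartingale for $\theta=\gamma/(64\kappa b^4d^2)$.

Since $\theta\bar\zeta\ge b^2$, Ville's inequality shows that some sum of consecutive $I_n$ exceeds $\bar\zeta$ with probability at most $N\nu$. Suppose this happens for no witness, and that $\mathcal G$ holds in every round considered. By Lemma 2(i) and (iii), each $\zeta^+$ is bounded by the largest such sum, the empty sum included. All witnesses therefore keep excess at most $\bar\zeta$, except with probability $10dN\nu$.

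On this event, the ellipsoid enlarged by the factor $\sqrt2$ always contains a ball of radius $\eta/(2R\sqrt d)$. Consequently, throughout the run,
$$|\det A|\ge\{\eta/(3R\sqrt d)\}^d=(2R)^de^{-\Lambda d}. \tag{6}$$

*The volume decreases.* Consider a probe that follows a test that was not wrong. We have $ES^2\le(7bd)^2$. Lemma 1(ii) and the truncation estimate used in (5) give, conditionally on the history,
$$E[VS]\ge20\gamma(1/2-6d\nu)-\gamma/4\ge6\gamma .$$
In every other round up to $N$, replace $VS$ by $6\gamma$. By the Azuma–Hoeffding inequality, these $N$ variables sum to at least $4\gamma N$, except with probability $\exp\{-\gamma^2N/(8b^4d^2)\}\le\nu$.

Suppose none of the exceptional events occurs. If $N$ rounds were completed, Lemma 2 would show that $\log|\det A|$ had fallen by at least $\kappa d\gamma N\ge2\Lambda d$. This contradicts (6). Inequality (6) also rules out failure by the determinant rule, so a point is returned. ∎

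**Theorem 1.** *Under Assumptions 1 and 2, for $0<\varepsilon\le\alpha$ and $0<\delta<1$, there is a policy that returns an $\varepsilon$-solution with probability at least $1-\delta$ and always uses at most*
$$C\,\frac{d^3\alpha}{\varepsilon^2}\,\log^{10}\frac{2dLR(H+1)}{\varepsilon\delta}$$
*replications. Its number of matrix operations, projections onto $\mathcal X$, and membership checks for $D$ is polynomial in $d$ and $\lambda$.*

*Proof.* Run Algorithm 1 with $\beta_h=\alpha_h$ for $h\ge1$ and with $\beta_0=j\varepsilon_1$. Start at $j=\lceil\alpha/\varepsilon_1\rceil$, treat $j=-1$ as a failure, and bisect until a success at $j$ is adjacent to a failure at $j-1$. Output the point returned at $j$. If the first call fails, output any point of $\mathcal X$.

There are at most $n_c$ calls. By (1), the conclusions of Lemma 3 hold for all of them with probability at least $1-\delta$. In that event the first call succeeds, and the final $j$ satisfies $(j-1)\varepsilon_1<p^*$. The output then has $p_0\le p^*+6\varepsilon_1$ and $p_h\le\alpha_h+5\varepsilon_1$.

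The number of replications is at most $2mNn_c$, where $m\le C\alpha\lambda/\varepsilon^2$, $N\le Cd^3\lambda^8$, and $n_c\le C\lambda$. Each probe cut has $\Delta\le1$. Lemma 2(i) and the determinant rule therefore allow at most $16d(\Lambda d+N)+1$ other cuts per call. ∎

*Remark 3.* Theorem 1 covers noisy convex minimization on any convex body. Let $f_0:\mathcal K\to[0,1]$ be convex and Lipschitz, with unbiased evaluations in $[0,1]$. Scale $\mathcal K$ so that it contains a known unit ball, centered at $x_c$. Take
$$D=\mathcal K\times[0,3],\qquad \mathcal X=\mathcal K\times\{0\},\qquad p_0(x,t)=\{f_0(x)+3-t\}/4,\qquad x_0=(x_c,2).$$
Both assumptions hold, and one evaluation simulates one replication. So $d^3/\varepsilon^2$ evaluations suffice up to logarithms, whatever the shape of $\mathcal K$.

## 5 | OPTIMALITY OF THE BUDGET

In this section, $D=[0,3]^d$ and $\mathcal X=\{x\in[0,1]^d:\sum_ix_i\le d/2\}$. We take $H=0$ and $0<\varepsilon\le\alpha\le1/4$.

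### 5.1 | A family of monotone service levels

Let $G:\mathbb R^d\to[1,\infty)$ represent load, and let $t(x)=1+K(\sum_ix_i-d/2)$ represent capacity. Put $\psi(s)=\min\{(s-1)^+,1\}$ and
$$p_0(x)=\alpha+2\varepsilon\,\psi\big(G(x)/t(x)\big), \tag{7}$$
where $\psi(G/t)$ is read as 1 if $t\le0$.

**Lemma 4.** *(i) Suppose $G$ is convex and $K$-Lipschitz. Then $p_0$ is quasiconvex, nonincreasing in each coordinate, and $3K\sqrt d$-Lipschitz. If also $G=t=1$ at some point of $\mathcal X$, then $p^*=\alpha$ and every $\varepsilon$-solution has $G\le3/2$.*

*(ii) Let $\tau=\varepsilon^2/\alpha$. Replacing $G(x)$ by any $G'\ge0$ changes the law of one replication by a Kullback–Leibler (KL) divergence of at most*
$$16\tau\min\{1,\ 4(G'/G-1)^2\}.$$

*Proof.* See Supporting Information EC.2. ∎

### 5.2 | The cubic lower bound

**Theorem 2.** *There are absolute constants $c>0$ and $d_0$ with the following property. For $d\ge d_0$ and $0<\varepsilon\le\alpha\le1/4$, there is a prior on monotone instances with $H=0$ and $p^*=\alpha$ that satisfy Assumption 1 with $L=d^4$. Under this prior, every policy using $T\le cd^3\alpha/\varepsilon^2$ replications returns an $\varepsilon$-solution with probability at most $1/3$.*

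*Proof.* **The prior.** Let $k=\lfloor(d-1)/2\rfloor$, and use the coordinates
$$y=12k\,(x_i-\tfrac12)_{i\le k},\qquad z=12k\,(x_i-\tfrac12)_{k<i\le2k}.$$
Let $W$ be a $k\times k$ matrix of independent standard normal entries. Let $v$ be an independent uniform unit vector in $\mathbb R^k$. Define (7) with $K=48k^{5/2}$ and
$$G=\max\{k|z-Wy|,\ |y|,\ 2-v\cdot y\}.$$
This function is convex, and $G\ge\max\{|y|,2-|y|\}\ge1$.

The event $\|W\|\le3\sqrt k$ has probability at least $1-e^{-k/2}$. On it, $G$ is $K$-Lipschitz in $x$. The point $(y,z)=(v,Wv)$ then has $G=1$ and $\sum_{i\le2k}|x_i-\frac12|\le\frac12$. The remaining coordinates can be chosen in $[0,1]$ so that $t=1$. Lemma 4(i) applies, and $3K\sqrt d\le d^4$ for large $d$. Every $\varepsilon$-solution satisfies
$$|\hat y|\le3/2,\qquad v\cdot\hat y\ge1/2. \tag{8}$$

Our prior is the law of the instance conditioned on $\|W\|\le3\sqrt k$. It suffices to show, without this conditioning, that (8) has probability at most $1/4$ when $T\le c_1k^3/\tau$. Let $J=\lfloor c_0k\rfloor$. The small constants $c_0\le1/36$ and $c_1\le1$ are chosen at the end. We will use the standard consequence of data processing
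$$P(\mathcal A)\le\frac{\mathrm{KL}(P\|P')+\log2}{\log\{1/P'(\mathcal A)\}}. \tag{9}$$

**Flags.** Alongside the policy, maintain a subspace $U\subset\mathbb R^k$, initially $\{0\}$. At each replication, write $y=y_U+y_\perp$ with $y_U\in U$ and $y_\perp\perp U$, and put $r=z-Wy$. Call the replication *close* if
$$|r|<\sqrt k\,|y_\perp|/7.$$
After a close replication, raise a *flag* with probability $\tau$, using an independent coin. When a flag is raised, add $e=y_\perp/|y_\perp|$ to $U$. The policy does not see the flags.

Stop the record after $J$ flags or $T$ replications, whichever comes first. Let $P$ be the joint law of the record and of all the underlying randomness. The expected number of flags is $\tau$ times the expected number of close replications. Hence
$$E_P[\text{number of close replications}]\le J/\tau. \tag{10}$$

**Few flags are raised.** Adjoin an independent copy $W'$ of $W$, and let $Y=W+W'$. Define a law $P_1$ with the same prior and policy, but with two changes.

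- Whenever $y_\perp\ne0$, a flag is raised with probability $\tau/k^3$, whether or not the replication is close.
- In generating the output, $|r|$ is replaced in $G$ by
$$\hat r=\Big\{\big(|z-Wy_U-Yy_\perp|^2-k|y_\perp|^2\big)^+\Big\}^{1/2}.$$

We bound $\mathrm{KL}(P\|P_1)$ by the chain rule. The flags contribute at most $3\tau\log k$ per close replication, and at most $2\tau/k^3$ per other replication. Their total is at most $3J\log k+2$. By Lemma 4(ii) and (10), the outputs of close replications contribute at most $16J$.

Now consider a replication that is not close. If $y_\perp=0$, then $\hat r=|r|$. Otherwise $|y_\perp|\le7|r|/\sqrt k$ and $r\neq0$. Note that $z-Wy_U-Yy_\perp=r-W'y_\perp$. Under $P$, the matrix $W'$ is independent of $W$, $v$, and the record. Averaging over $W'$ gives
$$E\big(|r-W'y_\perp|^2-k|y_\perp|^2-|r|^2\big)^2=4|r|^2|y_\perp|^2+2k|y_\perp|^4\le C|r|^4/k .$$
Since $G\ge k|r|$, the relative change in $G$ is at most $|\hat r^2-|r|^2|/|r|^2$. This output therefore contributes at most $C\tau/k$ in expectation. Altogether,
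$$\mathrm{KL}(P\|P_1)\le Cc_1k^2+Ck\log k. \tag{11}$$

Under $P_1$, the record depends on $W$ only through $Y$ and the vectors $We$ for flagged directions $e$. Condition on these vectors, on $Y$ and $v$, and on the record so far. A new direction $e\perp U$ then has $We\sim N(Ye/2,I_k/2)$.

A newly flagged replication is close only if $We$ lies in a specified ball of radius $\sqrt k/7$. That ball has volume at most $(\sqrt{2\pi\mathrm e}/7)^k$, where $\mathrm e$ is Euler's number, and the density of $We$ is at most $\pi^{-k/2}$. The conditional probability is thus at most $(\sqrt{2\mathrm e}/7)^k\le\exp(-k)$.

So the event that $J$ flags are raised, all at close replications, has $P_1$-probability at most $\exp(-kJ)$. Under $P$, every flagged replication is close. Equations (9) and (11) yield
$$P(J\text{ flags})\le Cc_1/c_0+o(1). \tag{12}$$
Here and below, $o(1)$ refers to $k\to\infty$ and is uniform in $\alpha$ and $\varepsilon$.

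**With few flags, $v$ is not found.** Define $P_2$ to be the same as $P$, except that outputs are generated with $v\cdot y$ replaced by $v\cdot y_U$. At a replication that is not close,
$$|v\cdot y_\perp|\le7|r|/\sqrt k\le7G/k^{3/2}.$$
Lemma 4(ii) and (10) give
$$\mathrm{KL}(P\|P_2)\le16J+C\tau T/k^3\le16J+C. \tag{13}$$

Under $P_2$, the record depends on $v$ only through $v\cdot e$ for flagged directions $e$. Given these numbers, $W$, and the record, the remaining component of $v$ is uniform on a sphere in $U^\perp$.

If fewer than $J$ flags are raised, extend the flagged directions to an orthonormal family $e_1,\dots,e_J$ whose span contains $\hat y$. Do this using only the record and the policy's output. By successive conditioning, $(v\cdot e_1,\dots,v\cdot e_J)$ has the law of the first $J$ coordinates of a uniform unit vector.

The norm of this vector has mean at most $\sqrt{J/k}\le1/6$. With fewer than $J$ flags, (8) forces the norm to be at least $1/3$. By concentration of Lipschitz functions on the sphere, this has probability at most $\exp(-c_2k)$ for large $k$, with $c_2$ absolute. Equations (9) and (13) now give
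$$P\big(\text{(8) holds and fewer than }J\text{ flags are raised}\big)\le16c_0/c_2+o(1). \tag{14}$$

Choose first $c_0$ and then $c_1$ so that the leading terms of (14) and (12) are each at most $1/10$. For large $k$, the probability of (8) is at most $1/4$. ∎

### 5.3 | Consequences

**Corollary 1.** *Let $d\ge d_0$ and $\alpha\le1/4$. Consider the monotone instances on the sets $D$ and $\mathcal X$ of this section, with $H\ge0$ constraints, $p^*\le\alpha$, all $\alpha_h\le\alpha$, and Assumption 1 with $L=d^4$. Put $\lambda_T=\log\{d(H+1)T\}$. If $T\ge Cd^3\lambda_T^{10}/\alpha$, then*
$$c\sqrt{\frac{\alpha d^3}T}\ \le\ \inf_{\text{policies}}\ \sup_{\text{instances}}\ \mathrm{EOC}\ \le\ C\Big(1+\sum_h\varpi_h\Big)\sqrt{\frac{\alpha d^3}T}\ \lambda_T^5 ,$$
*where the policies use at most $T$ replications. The same bounds hold for the optimal Bayesian EOC, maximized over priors on this class.*

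*Proof.* For the upper bound, apply Theorem 1 with $\delta=\varepsilon$ equal to a large constant times $\lambda_T^5\sqrt{\alpha d^3/T}$. The condition on $T$ gives $1/T\le\varepsilon\le\alpha$, and hence $\lambda\le C\lambda_T$. The policy fits within the budget and has EOC at most $2\varepsilon(1+\sum_h\varpi_h)$ on every instance.

For the lower bound, apply Theorem 2 with $\varepsilon=\sqrt{c\alpha d^3/T}$, and set $p_h\equiv0$ for $h\ge1$. Under its prior, every policy has average EOC at least $2\varepsilon/3$. ∎

Algorithm 1 spends replications on plans that could never be selected. The next result shows that this cannot be avoided.

**Proposition 1.** *Let $d\ge3$ and $0<\varepsilon\le\alpha\le1/4$. There is a prior on monotone instances, satisfying Assumption 1 with $L=d^4$, under which any policy with $T$ replications, all within $\mathcal X$, returns an $\varepsilon$-solution with probability at most $(T+1)/2^{d-1}$.*

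*Proof.* Let $y=2d\,(x_i-\frac12)_{i<d}$, and let $v$ be uniform on $\{-1,1\}^{d-1}$. Use (7) with $G=1+|y-v|$ and $K=2d$, so that Lemma 4(i) applies.

On $\mathcal X$ we have $t\le1$. Hence $p_0=\alpha+2\varepsilon$ there unless $|y-v|<1$, and these $2^{d-1}$ regions are disjoint. Couple the policy with a run on the constant function $\alpha+2\varepsilon$. The two runs agree until the region of $v$ is visited, and success requires visiting or selecting that region. The constant run is independent of $v$ and visits or selects at most $T+1$ regions. ∎

## 6 | CONCLUSION

For monotone, quasiconcave service levels with a suitable polynomial Lipschitz bound, the minimax number of independent pass/fail replications is $d^3\alpha/\varepsilon^2$, up to logarithmic factors. One algorithm attains this order without enumerating candidates and without a prior. It relies on simulating over-budget plans, and removing those plans in advance makes the worst case exponentially harder.

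The results have limits. We did not optimize the constants or logarithmic factors, and we report no numerical experiments. The simulator must accept continuous capacities. In a monotone instance, rounding the final plan upward preserves its service guarantees but may exceed the budget. The lower bound uses service levels that are quasiconcave but need not be log-concave, so it does not settle the exponent for that smaller class. Whether common random numbers can lower the exponent under pathwise convexity is a further question.

## SUPPORTING INFORMATION

### EC.1 | Proof of Lemma 2

(i) For the budget cut, put $\chi=1/(4d)$. Then $\det M=1+\chi$ and $\varrho=1+\chi^2/(1+\chi)$. By (4),
$$2\Delta\le d\chi^2-\chi+\chi^2/2\le-\chi/2.$$
Every $x\in\mathcal X_\eta$ satisfies $(\mu-\Pi\mu)\cdot(x-\mu)\le0$. The points in question therefore have $-2\le a\cdot u\le0$, so $Q(u)\le|u|^2$.

For the axis cut, $\det M=2$ and $\varrho=1+1/(4d)$, so $2\Delta\le1/4-\log2$. The points in question have $\|A\|\,|a\cdot u|\le|Au|\le3R$. Hence $(a\cdot u)^2\le1/(4d)$, and again $Q(u)\le|u|^2$.

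In both cases $\varrho\ge1$, and (4) gives $(\zeta')^+\le\zeta^+$.

(ii) The probe cut has
$$M=I+\kappa dV(\xi\xi^\top-I),\qquad l=\kappa V\sqrt d\,(2\xi_0+B)\xi,\qquad l_0=\kappa V(\xi_0^2+B\xi_0-1)-\kappa\gamma .$$
Recall that $V=0$ unless all $|\xi_j|\le b$. With $\|\cdot\|_F$ the Frobenius norm, this gives
$$\|M-I\|_F\le2\kappa b^2d^2\le\tfrac12,\qquad |l|\le4\kappa b^2d^{3/2},\qquad V|\xi_0^2+B\xi_0-1|\le3b^2\sqrt d,$$
and $|VS|\le4b^2d$. In particular, $M$ is positive definite.

We have $\varrho=1-l_0+l^\top M^{-1}l/4$. The last term lies between $0$ and $8\kappa^2b^4d^3\le\kappa\gamma$. Therefore
$$|\varrho-1|\le4\kappa b^2\sqrt d\le1/5, \tag{EC.1}$$
and the cut is well defined.

In (4), use $\log\varrho\le\varrho-1$ and $\log\det M\ge\operatorname{tr}(M-I)-\|M-I\|_F^2$. This yields
$$2\Delta\le\kappa d\,(\gamma-VS+12\kappa b^4d^3)\le\kappa d\,(2\gamma-VS).$$

(iii) Since $\sigma^2\le4d$ and $|w|\le b\sigma$, both $|w^2-\sigma^2|$ and $B|w|$ are at most $4b^2d$. Thus $|q(u)|\le8b^2d$.

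Put $\zeta_1=\zeta^++\kappa\{Vq(u)-\gamma\}$. By (4), $\zeta'\le\zeta_1/\varrho$, so the claim holds if $\zeta_1\le0$. Otherwise $\zeta_1\le\bar\zeta+8\kappa b^2d\le2\bar\zeta$. By (EC.1), $1/\varrho\le1+5\kappa b^2\sqrt d$. Hence
$$\zeta'\le\zeta_1+10\kappa b^2\sqrt d\,\bar\zeta=\zeta_1+\kappa\gamma/4 .$$
This is the stated bound. ∎

### EC.2 | Proof of Lemma 4

(i) Every sublevel set of $p_0$, other than the empty set and the whole space, has the form $\{G\le st\}$ with $1\le s<2$. Such a set is convex. Raising one coordinate by $\ell>0$ raises $t$ by $K\ell$ and raises $G$ by at most $K\ell$. This preserves the inequality $G\le st$, so $p_0$ is nonincreasing.

Since $G\ge1$, the function $p_0$ is constant where $t\le1/2$. It is locally Lipschitz everywhere, and its gradient vanishes almost everywhere outside the region $1<G/t<2$. In that region $t>1/2$, so almost everywhere
$$|\nabla p_0|\le2\varepsilon\,(2K+4K\sqrt d)\le3K\sqrt d .$$

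At a point with $G=t=1$, the function takes its smallest possible value $\alpha$. If $x\in\mathcal X$ and $p_0(x)\le\alpha+\varepsilon$, then $G\le3t/2\le3/2$.

(ii) Both failure probabilities $p$ and $p'$ lie in $[\alpha,3/4]$. Their KL divergence is at most
$$\frac{(p-p')^2}{p'(1-p')}\le16\tau\,\{\psi(G/t)-\psi(G'/t)\}^2 .$$
The difference in braces is at most 1 in absolute value, and it vanishes if $t\le0$.

For $t>0$, put $s=G/t$ and $s'=G'/t$. If $s\le2$, the absolute difference is at most $|s-s'|\le2|s'/s-1|$. If $s>2$, it is at most $(2-s')^+\le2|s'/s-1|$. Since $s'/s=G'/G$, the bound follows. ∎
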